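# Recovering Individual Links from Aggregated Relational Data using Reciprocity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aggregated relational data (ARD) record how many of a respondent's friends have each of $K$ traits. Alidaee, Auerbach, and Leung (2020) use such data to estimate link probabilities, and treat the symmetry of the network as an optional last step. We ask when ARD determines the realized links, and how many questions symmetry saves. Suppose links among $N$ agents form independently, with unknown probabilities of at most $d/N$, where $\log N\ll d\ll N$. Share each expected link between its surveyed endpoints so that the respondents' totals, or loads, are as even as possible. We show that a respondent with load $\ell$ is recovered exactly once $K$ passes $2\ell\log(N/d)/\log d$, while links among respondents short of their thresholds stay hidden. When everyone is surveyed and expected degrees are equal, reciprocity halves the number of questions. No low-rank assumption is needed.

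## 1 Introduction

Many network surveys collect counts instead of names. Breza et al. (2020) show that these counts, called aggregated relational data (ARD), can be used to fit a latent space model. Alidaee, Auerbach, and Leung (2020), henceforth AAL, write the data as a linear system $Y=WG^*$ and propose a penalized regression for the link probabilities. Both papers aim at the distribution of the network. The same is true of Breza et al. (2023), who give a single link as their example of what a fitted model cannot recover, and of recent work on link probabilities and communities (Tseng 2026a; Davison and Ward 2026). Tseng (2026b) documents that counts over disjoint groups do fix some links in small networks.

This paper asks how many traits it takes to determine $G^*$ itself. Our starting point is a detail of AAL's setup. The block of $G^*$ that connects respondents to respondents is symmetric, so each of its links is counted in two interviews. AAL impose this by averaging entries after estimation. We find that it governs both the length of the required questionnaire and which links a shorter one reveals.

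Let $R$ be the set of respondents in a population of $N$ agents, and let the link probabilities satisfy $m^*_{ij}\le d/N$. We show that the sharp threshold for recovering every respondent's links is

$$
K^*=\frac{2\log(N/d)}{\log d}\,\ell^*,\qquad 
\ell^*=\max_{\emptyset\ne S\subseteq R}\frac1{|S|}\Big(\sum_{\{i,j\}\subseteq S}m^*_{ij}+\sum_{i\in S,\ j\notin R}m^*_{ij}\Big),\tag{1}
$$

provided $\log N\ll d\ll N$ and $\ell^*$ is of order $d$. Below $K^*$ the network is revealed in layers. A periphery is recovered without error, and the links inside the remaining core cannot even be placed on a long shortlist. The estimator does not need to know the link probabilities.

The paper makes two contributions. The first is the exact constant in (1) and its version for each respondent. For one respondent, ARD is quantitative group testing, and finding $s$ friends takes about $2s\log(N/s)/\log s$ counts (Djackov 1975; Feige and Lellouche 2020; Gebhard et al. 2022). Applied to each interview, this gives (1) with the largest degree in place of $\ell^*$. When everyone is surveyed, that is at least twice too large. The results we know of that combine rows and columns concern other kinds of measurements and are tight up to constant or logarithmic factors. Li, Werner, and Low (2020) use Gaussian measurements, Montealegre et al. (2017) give each agent a private hash function, and Musco and Ramesh (2026) assume a known sparsity pattern. The second contribution is a formula for the entropy of ARD, which drives these results. It is needed because all respondents share the same binary traits, and this defeats the usual first-moment argument.

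## 2 ARD as a Load Balancing Problem

There are $N$ agents (AAL's $N_2$), of whom those in $R=\{1,\dots,N_1\}$ are interviewed. The researcher sees the $K\times N$ binary trait matrix $W$ and the answers

$$y_{ki}=\sum_{j=1}^N w_{kj}\,g^*_{ij},\qquad k\le K,\ i\in R .$$

The network is undirected and has no self-links. We study sequences with $N\to\infty$ under three assumptions.

- **(A1)** The links $g^*_{ij}$, $i<j$, are independent Bernoulli variables with means $m^*_{ij}\le\rho$.
- **(A2)** The entries of $W$ are independent of each other and of $G^*$. Their means lie in $[\nu,1-\nu]$ for a fixed $\nu>0$.
- **(A3)** $\rho\to0$, and $d=\rho N$ satisfies $d/\log N\to\infty$.

Assumption (A1) covers AAL's nonparametric model given the fixed effects, and the matrix $M^*$ may have any rank. In (A2) the trait probabilities may differ across agents and depend on the fixed effects. We write $L=\log(1/\rho)$.

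### 2.1 The Capacity of an Interview

An answer varies over a range of order at most $\sqrt d$, so it carries at most about $\frac12\log d$ nats. Locating one link takes about $L$ nats. We therefore call

$$\kappa=\frac{K\log d}{2L}$$

the *capacity* of an interview. It is the number of links that one respondent's answers could describe.

### 2.2 Motivation for Balanced Loads

A link to a nonrespondent appears in one interview only. A link between respondents could be charged to either. An *allocation* is an array $x_{ij}\ge0$ that vanishes for $i\notin R$ and has $x_{ij}+x_{ji}=m^*_{ij}$ for every pair containing a respondent. It is *balanced* if the totals $\ell_i=\sum_jx_{ij}$ minimize $\sum_{i\in R}\ell_i^2$. The minimizing totals are unique by strict convexity, and we call them the *loads*. This notion is due to Hajek (1990). Loads never exceed $d$.

In a balanced allocation no weight can be passed to a less loaded partner:

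$$i,j\in R\ \text{ and }\ x_{ij}>0\quad\text{imply}\quad \ell_i\le\ell_j.\tag{2}$$

The sum in parentheses in (1) is at most $\sum_{i\in S}\ell_i$. By (2), equality holds when $S$ is the set of most loaded respondents. Hence $\ell^*=\max_i\ell_i$.

This accounting, which resembles that of Slepian and Wolf (1973), suggests that respondent $i$ can be recovered when $\ell_i<\kappa$. The difficulty is that her answers mix all of her links, including those charged to others.

### 2.3 Adding Artificial Links

The estimator has three steps.

1. It adds a random number of artificial links to the data, which is possible because ARD is linear in the network. It then scores every pair under a homogeneous working model and keeps a shortlist.
2. It uses a few held-out traits to select and certify each respondent's friends with the help of the shortlist.
3. It subtracts the certified links from the remaining interviews and solves those one at a time.

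The last step is the familiar peeling idea, also used by Li, Werner, and Low (2020) and Musco and Ramesh (2026). In a homogeneous, fully surveyed network near $K^*$ it has nowhere to start, because every respondent has about twice as many friends as her own answers can locate. The first two steps supply the start.

### 2.4 Implementation Details

Appendix A states the procedure. Its inputs are $Y$, $W$, the bound $\rho$, and a tolerance $\varepsilon$. It involves sums and searches of exponential size. Our results describe what the data determine, and we do not claim a fast algorithm.

## 3 Why the Estimator Works

One would like to show that the expected number of other sparse networks with the same answers is small. It is not. The event $W=0$ has probability at least $\nu^{NK}$ and makes all networks indistinguishable. There are $e^{\Theta(NdL)}$ competitors, and $NK=o(NdL)$ at the threshold.

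We work with entropy instead. Hölder's inequality compares the network with bipartite networks, in which the interviews on one side are independent given $W$. We can then take logarithms and average over $W$ one respondent at a time. The outcome is

$$H(Y\mid W)=L\sum_{i\in R}\min\{\ell_i,\kappa\}+o(NdL).\tag{3}$$

Now perturb the network. By (3), a link added at a respondent with spare capacity raises the entropy by the full $L$, so the answers nearly locate it. Removing some links between overloaded respondents leaves the entropy unchanged to first order, so the answers say little about them.

### 3.1 The Number of Traits

Proposition 1 in Appendix B gives three conclusions for any fixed $\varepsilon>0$.

- With probability approaching one, the estimator makes no false report and finds all friends of every respondent with $\ell_i\le\kappa-\varepsilon d$.
- Consider the links whose surveyed endpoints all have $\ell_i\ge\kappa+\varepsilon d$. Any list that covers a fraction $\rho^{\gamma}$ of all pairs, for fixed $\gamma>0$, catches only $o(Nd)$ of them on average. This holds even if $M^*$ is known.
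- If $\ell^*\ge\kappa+\varepsilon d$, no binary trait matrix chosen independently of the realized links allows complete recovery.

In particular, random traits are asymptotically as good as designed ones, and their prevalences do not affect the threshold.

### 3.2 Examples

**Example 1 (Stochastic Block Model).** Take AAL's five equal groups, with link probability $.7\rho$ within groups and $.3\rho$ across them. Every agent has the same expected degree $\bar d\approx.38d$. If a fraction $\alpha$ of each group is surveyed, every load is asymptotically $(1-\alpha/2)\bar d$, and

$$K^*\sim(2-\alpha)\,\frac{\bar d\log(N/\bar d)}{\log\bar d}.$$

The transition is all or nothing, and interviewing more people shortens each interview by up to one half. AAL's simulations use $\alpha=1$ and $K=\sqrt N$. With that design and $\bar d=c\sqrt N$, the realized network is recoverable if $c<1$ and not if $c>1$.

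**Example 2 (Random Dot Product Graph).** Let $N_1=N$ and $m^*_{ij}=\rho\sqrt{U_iU_j}$, where the $U_i$ are independent and uniform on $[0,1]$. The maximum in (1) is attained on a set $\{i:U_i\ge v^2\}$, so

$$\frac{\ell^*}{d}\to\max_{0\le v<1}\frac{2(1-v^3)^2}{9(1-v^2)}=\sqrt3-\frac32 .$$

The largest expected degree is about $2d/3$, almost three times as much.

**Example 3 (Core and Periphery).** Let $N_1=N$ and let half of the agents form a core. Core pairs link with probability $\rho$ and other pairs with probability $\rho/10$. The loads are about $.075d$ in the periphery and $.25d$ in the core. When $\kappa/d$ has a limit strictly between these values, every link that touches the periphery is recovered and the links within the core stay hidden.

Table 1 compares $\ell^*$ with the capacity that the group testing bound calls for when interviews are solved separately, or sequentially by peeling.

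**Table 1: Required capacity $\kappa/d$**

| | Separate | Sequential | Joint (sharp) |
|---|---|---|---|
| Example 1 | .380 | .380 | .190 |
| Example 2 | .667 | .315 | .232 |
| Example 3 | .550 | .500 | .250 |

*Entries are analytic limits with $N_1=N$. The columns are $\max_i\sum_jm^*_{ij}$, $\max_S\min_{i\in S}\sum_{j\in S}m^*_{ij}$, and $\ell^*$, each divided by $d$.*

## 4 Conclusion

Whether ARD reveals a respondent's friends depends on her load, which can be much smaller than her degree. This also matters for confidentiality. Answers that are too few to identify anyone's friends in isolation can identify everyone's friends when released together.

Our results are asymptotic and assume exact counts. They do not cover densities bounded away from zero. Dense networks, misreported counts, and efficient computation near $K^*$ remain open.

## References

Alidaee, H., E. Auerbach, and M. P. Leung (2020). "Recovering Network Structure from Aggregated Relational Data using Penalized Regression." arXiv:2001.06052.

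Breza, E., A. G. Chandrasekhar, T. H. McCormick, and M. Pan (2020). "Using Aggregated Relational Data to Feasibly Identify Network Structure without Network Data." *American Economic Review* 110.

Breza, E., A. G. Chandrasekhar, S. Lubold, T. H. McCormick, and M. Pan (2023). "Consistently Estimating Network Statistics using Aggregated Relational Data." *PNAS* 120.

Davison, A., and O. G. Ward (2026). "Community Detection from Aggregated Relational Data: Identifiability and Spectral Recovery." arXiv:2610.03937.

Djackov, A. G. (1975). "On a Search Model of False Coins." In *Topics in Information Theory*, Colloquia Mathematica Societatis János Bolyai 16.

Feige, U., and A. Lellouche (2020). "Quantitative Group Testing and the Rank of Random Matrices." arXiv:2006.09074.

Gebhard, O., M. Hahn-Klimroth, D. Kaaser, and P. Loick (2022). "On the Parallel Reconstruction from Pooled Data." *IEEE IPDPS*.

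Hajek, B. (1990). "Performance of Global Load Balancing by Local Adjustment." *IEEE Transactions on Information Theory* 36.

Kaimanovich, V. A., and A. M. Vershik (1983). "Random Walks on Discrete Groups: Boundary and Entropy." *Annals of Probability* 11.

Li, T., L. Werner, and S. H. Low (2020). "Learning Graphs from Linear Measurements: Fundamental Trade-offs and Applications." arXiv:1909.05487.

Méasson, C., A. Montanari, and R. Urbanke (2008). "Maxwell Construction: The Hidden Bridge between Iterative and Maximum a Posteriori Decoding." *IEEE Transactions on Information Theory* 54.

Montealegre, P., S. Perez-Salazar, I. Rapaport, and I. Todinca (2017). "Graph Reconstruction in the Congested Clique." arXiv:1706.03107.

Musco, C., and I. Ramesh (2026). "Nearly Instance Optimal Sparse Matrix Approximation from Matrix-Vector Products." arXiv:2606.12179.

Niles-Weed, J., and I. Zadik (2021). "It Was 'All' for 'Nothing': Sharp Phase Transitions for Noiseless Discrete Channels." arXiv:2102.12422.

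Rogozin, B. A. (1961). "An Estimate for Concentration Functions." *Theory of Probability and Its Applications* 6.

Slepian, D., and J. K. Wolf (1973). "Noiseless Coding of Correlated Information Sources." *IEEE Transactions on Information Theory* 19.

Tao, T., and V. Vu (2006). *Additive Combinatorics*. Cambridge University Press.

Tseng, Y. (2026a). "Identifiable Link Probabilities from Aggregated Relational Data: When Does One Network Suffice?" arXiv:2609.07077.

Tseng, Y. (2026b). "Count Constraints and Conditional Benchmarks for Roster-Based Network Reconstruction." arXiv:2611.19924.

## A Estimation Algorithm

For a multigraph $A$, let $|A|$ be its number of links and $y(A)$ its ARD, with links counted by multiplicity. We identify a pair $f$ with the graph whose only link is $f$. The map $y$ is linear. Let $G^\circ$ be a network in which pairs link independently with probability $\rho$.

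**Algorithm 1.** *Input:* $Y$, $W$, $\rho$, and $\varepsilon\in(0,1)$. *Output:* a set of resolved respondents, with a reported friend set $\hat\Gamma_i$ for each.

0. **Set up.** If $\kappa<\varepsilon d$, stop. If $\kappa>2d$, discard traits one at a time until $\kappa\le2d$. Hold out $\lfloor\varepsilon dL/\log d\rfloor$ traits as $W^{(2)}$, and call the others $W^{(1)}$. Set $\eta=\varepsilon/20$ and $n=\lfloor\frac\varepsilon4\rho\binom N2\rfloor$.

1. **Shortlist.** Use only the traits $W^{(1)}$. Independently draw $\tau$ uniformly from $\{1,\dots,n\}$ and uniform pairs $f_1,\dots,f_n$. Put $F_t=f_1+\dots+f_t$ and $Y_t=Y+y(F_t)$. Let $Q_t$ be the probability mass function of $y(G^\circ+F_t)$ given $W^{(1)}$, where $G^\circ$ and $F_t$ are both random. Define
$$q_t(f\mid z)=\frac{Q_{t-1}(z-y(f))}{\sum_{f'}Q_{t-1}(z-y(f'))},\qquad \mathcal L_t(z)=\Big\{f:\ q_t(f\mid z)\ge\frac{\rho^\eta}{Nd}\Big\},$$
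with $0/0=0$. The shortlist is $\mathcal L=\mathcal L_\tau(Y_{\tau-1})$. Let $\mathcal L(i)$ be the set of $i$'s partners on it.

2. **Certify.** For each $i\in R$ with $|\mathcal L(i)|\le\rho^{-2\eta}d$, call a set of agents $T$ a candidate if $|T|\le2d$ and $|T\setminus\mathcal L(i)|\le\eta d$. If $W^{(2)}1_T$ equals $i$'s held-out answers for some candidate $T$, resolve $i$ with $\hat\Gamma_i=T$.

3. **Peel.** Use both groups of traits. For an unresolved respondent $i$, let $P_i$ be the set of resolved $j$ with $i\in\hat\Gamma_j$. If $i$'s answers equal $W1_{P_i}+W1_T$ for some $T$ with $|T|\le\kappa-\varepsilon d/2$, resolve $i$ with $\hat\Gamma_i=P_i\cup T$. Repeat until no respondent qualifies.

## B Proof of Claims and Other Details

**Proposition 1.** *Assume (A1)–(A3) and fix $\varepsilon\in(0,1)$.*

*(a) With probability approaching one, every set reported by Algorithm 1 is correct, and every respondent with $\ell_i\le\kappa-\varepsilon d$ is resolved.*

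*(b) Let $\mathcal E^+$ be the set of pairs that contain no respondent with $\ell_i<\kappa+\varepsilon d$. Then*
$$\sum_{f\in\mathcal E^+}I(g^*_f;Y,W)=o(NdL).$$
*For fixed $\gamma>0$, any list of at most $\rho^\gamma N^2$ pairs computed from $(Y,W,M^*)$ contains in expectation $o(Nd)$ of the links in $\mathcal E^+$.*

*(c) Suppose $\ell^*\ge\kappa+\varepsilon d$. Uniformly over fixed binary matrices $W$ and over estimators, which may use $M^*$, the probability of recovering all respondents' links tends to zero.*

The proof uses four lemmas. We write $H$, $I$, and $D$ for entropy, mutual information, and relative entropy. For a nonnegative array, $|\cdot|$ is the sum of its entries. When $\kappa\le2d$ we have $K=o(dL)$. We often use that, for $0<\theta\le1$,

$$\sum_{j\le s}\binom aj\le\theta^{-s}e^{\theta a}.\tag{4}$$

The first lemma concerns a single interview. It is a version of the standard group testing calculation.

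**Lemma 1.** *Suppose $d/\log d\le\kappa\le2d$.*

*(i) Uniformly over $u\in\mathbb Z_{\ge0}^N$ with $|u|\le\kappa$, the expected number of $v\in\mathbb Z^N_{\ge0}$ with $|v|\le\kappa$ and $Wv=Wu$ is at most $e^{o(dL)}$.*

*(ii) Fix $\delta>0$ and suppose $\kappa\ge\delta d$. Let $\mathcal D\subseteq\{-1,0,1\}^N\setminus\{0\}$ be independent of $W$ and have at most $e^{(\kappa-\delta d)L}$ elements. With probability approaching one, $W\Delta\ne0$ for all $\Delta\in\mathcal D$.*

*Proof.* The Kolmogorov–Rogozin inequality (Rogozin 1961) says that independent integer variables satisfy
$$\sup_aP\Big(\sum_jX_j=a\Big)\le C_0\Big(\sum_j\big(1-\sup_aP(X_j=a)\big)\Big)^{-1/2}$$
for an absolute constant $C_0$. Let $\Delta\in\mathbb Z^N$ have $s\ge1$ nonzero entries. Each row of $W$ is then orthogonal to $\Delta$ with probability at most $\min\{1-\nu,\ C_0/\sqrt{\nu s}\}\le(1+cs)^{-1/2}$, for some $c=c(\nu)>0$.

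The function $\log(1+cs)$ is increasing and concave, and $\frac K2\log d=\kappa L$. So for any $s_0\in[d/\log d,\,2d]$ and all $s\ge0$,

$$P(W\Delta=0)\le\exp\big(-(1-o(1))\,\kappa L\min\{1,s/s_0\}\big).\tag{5}$$

For (i), let $s\le\kappa$ be the number of coordinates with $u_j=0<v_j$. By (4) there are at most $e^{sL+d}$ ways to choose them. The vector $v$ is then supported on at most $2\kappa$ given coordinates and has sum at most $\kappa$, which leaves at most $2^{3\kappa}$ choices. By (5) with $s_0=\kappa$, each satisfies $Wv=Wu$ with probability at most $e^{-(1-o(1))sL}$. The sum over $s$ is at most $e^{o(dL)}$.

For (ii), take $s_0=d/\log d$. The vectors in $\mathcal D$ with at least $s_0$ nonzero entries contribute probability at most $e^{-\delta dL+o(dL)}$. The others contribute at most
$$\sum_{s\ge1}(2N)^s\exp\big(-(1-o(1))\,s\delta L\log d\big).$$
This tends to zero because $\log N=L+\log d=o(L\log d)$. ∎

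The second lemma handles the dependence between interviews. Write $\operatorname{col}(X)=\sum_zP(X=z\mid W)^2$ for the collision probability of $X$ given $W$.

Fix an integer $b\ge2$ and a partition of the agents into blocks $V_1,\dots,V_b$, each of size at least $N/(2b)$. Let $\mathbf k=(k_{ih})$ be integers in $[0,\kappa/b]$ that vanish unless $i\in R\setminus V_h$. Let $\mathcal C_{\mathbf k}$ be the set of directed multigraphs with exactly $k_{ih}$ arcs from $i$ into $V_h$ for every $i$ and $h$. The map $y$ ignores directions.

**Lemma 2.** *Suppose $d/\log d\le\kappa\le2d$. Let $C$ be uniform on $\mathcal C_{\mathbf k}$ and independent of $W$. Then, uniformly in $\mathbf k$ and the partition,*
$$E\log\operatorname{col}(y(C))\le-L|\mathbf k|+o(NdL).$$

*Proof.* Let $X_h$ be the ARD of the arcs into $V_h$. Given $W$, these are independent and sum to $y(C)$. Let $\phi_h$ be the characteristic function of $X_h$ on the torus $(\mathbb R/\mathbb Z)^{K\times N_1}$, and let $\tilde X_h$ be the sum of $b$ conditionally independent copies of $X_h$. By Parseval's identity and Hölder's inequality,

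$$\operatorname{col}(y(C))=\int\prod_h|\phi_h|^2\le\prod_h\Big(\int|\phi_h|^{2b}\Big)^{1/b}=\prod_h\operatorname{col}(\tilde X_h)^{1/b}.$$

This use of Hölder's inequality comes from Littlewood–Offord theory (see Tao and Vu 2006, Chapter 7).

Among the arcs into $V_h$, a respondent $i\notin V_h$ touches only her own. Column $i$ of $\tilde X_h$ is therefore $Wv_{ih}$, where $v_{ih}$ is the sum of $b$ independent uniform multisets of size $k_{ih}$ from $V_h$. The $v_{ih}$ are independent across $i$. Ignoring the other columns can only raise a collision probability, so

$$\log\operatorname{col}(y(C))\le\frac1b\sum_h\sum_{i\in R\setminus V_h}\log\operatorname{col}(Wv_{ih}).\tag{6}$$

Terms with $k_{ih}=0$ vanish. For $k=k_{ih}\ge1$, the number of multisets of size $k$ from $V_h$ is at least $(|V_h|/k)^k\ge(4\rho)^{-k}$. A multiset of size $bk$ splits into $b$ ordered parts in at most $b^{bk}$ ways. Hence no value of $v_{ih}$ has probability above $(4b\rho)^{bk}$.

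Since $bk\le\kappa$, Lemma 1(i) gives $E\operatorname{col}(Wv_{ih})\le(4b\rho)^{bk}e^{o(dL)}$. By Jensen's inequality, $E\log\operatorname{col}(Wv_{ih})\le-bk_{ih}L+o(dL)$. Substituting into (6) proves the lemma. ∎

The third lemma is the entropy formula. For a nonnegative symmetric matrix $M$ with loads $\ell_i$, put $r(M)=\sum_{i\in R}\min\{\ell_i,\kappa\}$. With $S=\{i\in R:\ell_i>\kappa\}$, property (2) gives

$$r(M)=\kappa|S|+\sum_{f:\ f\cap(R\setminus S)\ne\emptyset}m_f.\tag{7}$$

A *packing* of $M$ is an array $z_{ij}\ge0$ that vanishes for $i\notin R$ and satisfies $z_{ij}+z_{ji}\le m_{ij}$ and $\sum_jz_{ij}\le\kappa$. No packing has total above the right side of (7). Scaling down the overloaded rows of a balanced allocation gives a packing with total $r(M)$. Thus $r(M)$ is the largest total of a packing.

Call a random multigraph $A$ *admissible* if it is independent of $W$, it is a sum of independent pieces that each contain at most one link, and its mean $\bar A$ has entries at most $3\rho$.

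**Lemma 3.** *Uniformly over $\kappa\le2d$ and admissible $A$,*
$$H(y(A)\mid W)=L\,r(\bar A)+o(NdL).$$

*Proof.* Let $B$ be any random array of at most $N^2$ nonnegative integers. Comparing its law with the geometric law proportional to $\rho^{|B|}$ gives

$$H(B)\le L\,E|B|+O(Nd).\tag{8}$$

For a fixed multigraph $a$, a union bound over the pieces that supply its links gives $P(A=a)\le\prod_f\bar A_f^{a_f}\le(3\rho)^{|a|}$. Therefore

$$H(A)\ge L\,E|A|-O(Nd).\tag{9}$$

*Upper bound.* Take $S$ as in (7) for $\bar A$. Given $W$, the answers of $R\setminus S$ are a function of the links that meet $R\setminus S$, whose entropy is bounded by (8). Each of the other $K|S|$ answers is an integer variable with conditional variance at most $3d$. Its entropy is thus at most $\frac12\log\big(2\pi e(3d+\frac1{12})\big)$. These answers contribute at most $\kappa L|S|+O(NK)$, and (7) gives the bound.

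*Lower bound.* We may assume $\kappa\ge d/\log d$, since otherwise $r(\bar A)=o(Nd)$. Fix $b$ and a largest packing $z$ of $\bar A$. Assign agents to $b$ blocks independently and uniformly. Since $z_{ij}\le3\rho$, Hoeffding's inequality shows that some partition has $|V_h|\ge N/(2b)$ and
$$\sum_{j\in V_h}z_{ij}\le\kappa/b+dN^{-1/4}\quad\text{for all }i,h.$$

When a piece of $A$ is the link $\{i,j\}$, direct it from $i$ to $j$ with probability $z_{ij}/\bar A_{ij}$, direct it from $j$ to $i$ with probability $z_{ji}/\bar A_{ij}$, and otherwise leave it undirected. Do this independently across pieces. The number of arcs from $i$ into $V_h$ is a sum of independent Bernoulli variables, with mean at most $\kappa/b+o(d)$ and variance $O(d)$.

If $i\notin V_h$, keep the first $\lfloor\kappa/b\rfloor$ of these arcs, or all of them if there are fewer. If $i\in V_h$, keep none. Let $C$ consist of the kept arcs, let $\mathbf k$ record their numbers, and let $B$ be the rest of $A$. Then $|A|=|B|+|\mathbf k|$ and

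$$E|\mathbf k|\ge r(\bar A)-N\kappa/b-o(Nd).\tag{10}$$

The pair $(B,C)$ determines $A$, and $H(\mathbf k)\le Nb\log(2d+1)$. By (8) and (9),
$$H(C\mid B,\mathbf k)\ge H(A)-H(B)-H(\mathbf k)\ge L\,E|\mathbf k|-O(Nd).$$
Inequality (8) also gives $\log\#\mathcal C_{\mathbf k}\le L|\mathbf k|+O(Nd)$. So the relative entropy of the law of $C$ given $(B,\mathbf k)$ from the uniform law on $\mathcal C_{\mathbf k}$ has expectation $O(Nd)$.

For any two laws $\mu$ and $\lambda$, Jensen's inequality applied to $E_\mu\log(\lambda^2/\mu)$ yields
$$H(\mu)\ge-\log\sum_a\lambda(a)^2-2D(\mu\|\lambda).$$
Apply this to the images under $y$ of the two laws just compared. Taking images does not increase relative entropy, and $W$ is independent of $(B,C)$. Lemma 2 therefore gives
$$H(y(A)\mid W)\ge H(y(C)\mid W,B,\mathbf k)\ge L\,E|\mathbf k|-o(NdL).$$
Since $b$ is arbitrary, (10) completes the proof. ∎

Taking $A=G^*$ gives (3) for $\kappa\le2d$. For larger $\kappa$, the upper bound in (3) follows from (8) and the lower bound by discarding traits.

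The fourth lemma shows that the shortlist is nearly complete. Reading off recoverability from the slope of an entropy is the idea behind area theorems in coding and all-or-nothing results in statistics (Méasson, Montanari, and Urbanke 2008; Niles-Weed and Zadik 2021). Let $R^-=\{i\in R:\ell_i\le\kappa-\varepsilon d\}$, and let $\mathcal E^-$ be the set of pairs that meet $R^-$.

**Lemma 4.** *Suppose $\varepsilon d\le\kappa\le2d$. The expected number of links of $G^*$ in $\mathcal E^-\setminus\mathcal L$ is $o(Nd)$.*

*Proof.* In this proof $W$, $y$, and $r$ refer to the traits $W^{(1)}$, whose capacity is at least $\kappa-\varepsilon d/2$. The claim is immediate when $\mathcal E^-$ has $o(N^2)$ pairs. Passing to subsequences, we may assume that it has order $N^2$ pairs. Let $P^-$ and $E^-$ denote conditioning on $f_\tau\in\mathcal E^-$, an event whose probability is then bounded away from zero. Put $p_t(f\mid z)=P(f_t=f\mid Y_t=z,W)$.

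*Step 1: an added link can be located if $M^*$ is known.* Fix $t\le n$. Let $e_1,\dots,e_{n'}$ be independent and uniform on $\mathcal E^-$, where $n'=\lfloor\frac\varepsilon4\rho\,\#\mathcal E^-\rfloor$ is of order $Nd$. Both $A=G^*+F_{t-1}$ and $A'=A+e_1+\dots+e_{n'}$ are admissible.

We claim that $r(\bar A')\ge r(\bar A)+n'$. Start with a largest packing of $\bar A$ and change it only on $\mathcal E^-$. There, divide $m^*_f$ as in a balanced allocation of $M^*$, which by (2) charges only members of $R^-$. Charge the remainder $\bar A'_f-m^*_f\le\varepsilon\rho/2$ to an endpoint in $R^-$. Each $i\in R^-$ now carries at most $\ell_i+\varepsilon d/2\le\kappa-\varepsilon d/2$. The result is a packing of $\bar A'$ that uses all of its weight on $\mathcal E^-$, which proves the claim.

Let $H_s=H(y(A+e_1+\dots+e_s)\mid W)$. The increment $H_s-H_{s-1}$ equals $I(e_1;y(A+e_1+\dots+e_s)\mid W)$. It is nonincreasing in $s$ by data processing, as in Kaimanovich and Vershik (1983). Lemma 3 gives
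$$I(e_1;y(A+e_1)\mid W)\ge(H_{n'}-H_0)/n'\ge(1-o(1))L.$$
Since $H(e_1)\le\log N^2$, we get $H(e_1\mid y(A+e_1),W)\le\log(Nd)+o(L)$, uniformly in $t$.

The conditional law of $e_1$ given $y(A+e_1)=z$ is $p_t(\cdot\mid z)/p_t(\mathcal E^-\mid z)$ on $\mathcal E^-$. Also, $E^-[1/p_\tau(\mathcal E^-\mid Y_\tau)]\le1/P(f_\tau\in\mathcal E^-)=O(1)$. By Jensen's inequality,

$$E^-[-\log p_\tau(f_\tau\mid Y_\tau)]\le\log(Nd)+o(L).\tag{11}$$

*Step 2: the working model does as well.* Let $D_t$ be the relative entropy of the law of $Y_t$ given $W$ from $Q_t$, averaged over $W$. Data processing and (A1) give $D_0\le\binom N2\log\frac1{1-\rho}=O(Nd)$.

The pairs $(Y_{t-1},f_t)$ and $(Y_t,f_t)$ determine each other, and $q_t$ is the conditional law of $f_t$ when $G^\circ$ replaces $G^*$. The chain rule gives
$$D_{t-1}-D_t=E\log\frac{p_t(f_t\mid Y_t)}{q_t(f_t\mid Y_t)}.$$
Averaging over $t$ yields $E\log(p_\tau/q_\tau)\le D_0/n=O(1)$. The negative part of this logarithm has mean at most $E[q_\tau/p_\tau]\le1$. Hence $E^-|\log(p_\tau/q_\tau)|=O(1)$. With $Z=\log\big(Nd\,q_\tau(f_\tau\mid Y_\tau)\big)$, inequality (11) now gives $E^-Z\ge-o(L)$.

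*Step 3: from the mean to a probability.* Let $J$ be the number of $s\le\tau$ with $f_s=f_\tau$. Given $\tau$, $Y_\tau$, and $W$, the pairs $f_1,\dots,f_\tau$ are exchangeable. Since $q_\tau$ sums to one over distinct pairs, $E[\tau q_\tau(f_\tau\mid Y_\tau)/J]\le1$. We also have $EJ\le2$ and $E\log(Nd/\tau)=O(1)$. Writing
$$Z=\log\frac{\tau q_\tau(f_\tau\mid Y_\tau)}{J}+\log J+\log\frac{Nd}{\tau}$$
shows that $E^-\max\{Z,0\}=O(1)$. By Step 2, $E^-\max\{-Z,0\}=o(L)$. Markov's inequality gives

$$P^-\big(f_\tau\notin\mathcal L_\tau(Y_\tau)\big)=P^-(Z<-\eta L)\to0.\tag{12}$$

*Step 4: true links behave like added links.* The law of $G^*$ given $g^*_f=1$ is the law of $G^*+f$ given $g^*_f=0$. Therefore
$$P(g^*_f=1,\ f\notin\mathcal L)\le\frac{\rho}{1-\rho}\,P\big(f\notin\mathcal L_\tau(Y_{\tau-1}+y(f))\big).$$
The average of the last probability over $f\in\mathcal E^-$ is the left side of (12). Summing over $\mathcal E^-$ gives $o(\rho N^2)=o(Nd)$. ∎

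**Proof of Proposition 1.**

*Part (a).* If $\kappa<\varepsilon d$ there is nothing to prove. One trait contributes $o(d)$ to the capacity, so if traits are discarded, all loads are still at most $\kappa-\varepsilon d$. We may thus assume $\varepsilon d\le\kappa\le2d$.

Let $\Gamma_i$ be the set of $i$'s friends. The following hold with probability approaching one.

1. Every agent has at most $2d$ friends.
2. Every $i\in R^-$ has at most $\ell_i+\varepsilon d/4$ friends outside $R^-$.
3. Every set $U$ of at most $\varepsilon N/(8e)$ agents contains at most $\varepsilon d|U|/8$ links.

The first two follow from Chernoff's bound and $d/\log N\to\infty$. The mean in the second is at most $\ell_i$ by (2). For the third, a sum of independent Bernoulli variables with mean $\mu$ exceeds $t\ge\mu$ with probability at most $(e\mu/t)^t$. The failure probability is thus at most $\sum_{u\ge1}N^u2^{-\varepsilon du/8}\to0$.

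*No false reports.* By (4), a respondent has at most $e^{4\eta dL+d}\cdot e^{\eta dL+d}=e^{\varepsilon dL/4+2d}$ candidates in step 2 of the algorithm. The nonzero vectors $1_T-1_{\Gamma_i}$, over all respondents and their candidates, form a family independent of $W^{(2)}$. That matrix has capacity $\varepsilon d/2-o(d)$. Lemma 1(ii) with $\delta=\varepsilon/8$ shows that no wrong candidate is certified.

If all earlier reports are correct, a mistake in step 3 requires $W(1_T-1_{T'})=0$ for some $T\ne T'$ with $|T|\le\kappa-\varepsilon d/2$ and $T'\subseteq\Gamma_i$. These vectors depend only on $G^*$, and there are at most $N2^{2d}e^{(\kappa-\varepsilon d/2)L+d}$ of them. Lemma 1(ii) with $\delta=\varepsilon/4$ rules out a mistake.

*All of $R^-$ is resolved.* The shortlist has at most $\rho^{-\eta}Nd$ pairs, so at most $2\rho^\eta N=o(N)$ respondents have $|\mathcal L(i)|>\rho^{-2\eta}d$. By Lemma 4 and Markov's inequality, with probability approaching one only $o(N)$ members of $R^-$ have more than $\eta d$ friends outside $\mathcal L(i)$. For every other member of $R^-$, the set $\Gamma_i$ is a candidate, and step 2 resolves her.

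Let $U$ be the set of members of $R^-$ left unresolved at the end, so $|U|=o(N)$. Suppose $U$ is not empty. By fact 3, some $i\in U$ has at most $\varepsilon d/4$ friends in $U$. By fact 2, she has at most $\ell_i+\varepsilon d/2\le\kappa-\varepsilon d/2$ friends who are not resolved. Step 3 would then resolve her, a contradiction.

*Part (b).* If $\kappa>2d$, the pairs in $\mathcal E^+$ contain no respondents and the sum is zero. Otherwise, divide $\mathcal E^+$ into classes by the value of $i+j$ modulo $\lceil2/\varepsilon\rceil$. For large $N$, each agent lies in at most $\varepsilon N$ pairs of a given class $\mathcal F$.

Let $A$ be $G^*$ with the pairs in $\mathcal F$ deleted, and delete them from a balanced allocation as well. Respondents with load below $\kappa+\varepsilon d$ lose nothing, and the others keep at least $\kappa$. Scaling down the overloaded rows shows that $r(\bar A)\ge r(M^*)$. By independence of the links and Lemma 3,
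$$\sum_{f\in\mathcal F}I(g^*_f;Y,W)\le I\big((g^*_f)_{f\in\mathcal F};Y,W\big)=H(Y\mid W)-H(y(A)\mid W)=o(NdL).$$
The number of classes is fixed, so the first claim follows.

Now let $\Lambda$ be a list as in the statement. Apply the variational inequality $D(\mu\|\lambda)\ge E_\mu\psi-\log E_\lambda e^\psi$ with $\psi=\gamma L\,1\{f\in\Lambda\}$, where $\mu$ is the law of $(Y,W)$ given $g^*_f=1$ and $\lambda$ is its unconditional law. Since $I(g_f^*;Y,W)\ge m^*_fD(\mu\|\lambda)$,
$$I(g^*_f;Y,W)\ge\gamma L\,P(f\in\Lambda,\ g^*_f=1)-\rho^{1-\gamma}P(f\in\Lambda).$$
Summing over $\mathcal E^+$, the expected number of its links on the list is at most $(o(NdL)+Nd)/(\gamma L)=o(Nd)$.

*Part (c).* Let $S$ attain the maximum in (1), and let $A$ be the restriction of $G^*$ to the pairs summed there. Reveal all other links to the estimator. The remaining data are $y(A)$, which vanishes outside the columns of $S$.

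Each of these $K|S|$ entries has variance at most $d$. By Markov's inequality, with probability approaching one $y(A)$ lies within $\ell_1$ distance $K|S|\sqrt d\log d$ of its rounded mean. The number of integer points in this ball is at most
$$\big(2e(1+\sqrt d\log d)\big)^{K|S|}=e^{(1+o(1))\kappa L|S|}.$$

We have $E|A|=\ell^*|S|$ and $\operatorname{Var}|A|\le d|S|$. So with probability approaching one, $|A|\ge(\kappa+\varepsilon d/2)|S|$. Each configuration of that size has probability at most $e^{-(\kappa+\varepsilon d/2)L|S|}$.

Given the revealed links and its own randomization, an estimator is correct on at most one configuration for each value of $y(A)$. As $\kappa\le d$, it succeeds with probability at most $o(1)+e^{-(\varepsilon/2-o(1))dL|S|}\to0$. ∎

Proposition 1 gives the threshold stated in the introduction.

**Corollary 1.** *Assume (A1)–(A3) and $\ell^*\ge cd$ for a fixed $c>0$. Fix $\delta\in(0,1)$ and define $K^*$ by (1). If $K\ge(1+\delta)K^*$, Algorithm 1 with $\varepsilon=c\delta$ recovers all respondents' links with probability approaching one. If $K\le(1-\delta)K^*$, every estimator does so with probability approaching zero.*

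*Proof.* Since $\kappa/\ell^*=K/K^*$, the two cases give $\ell^*\le\kappa-c\delta d$ and $\ell^*\ge\kappa+c\delta d$. Apply parts (a) and (c). ∎
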